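# Online Correlation Clustering: Optimal Ratios for All Symmetric Norms from a Tampered Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online correlation clustering with a sample, an algorithm previews a random $\varepsilon$-fraction of the $n$ vertices and then clusters the rest irrevocably, in adversarial order. Davies, Moseley, and Newman gave one algorithm with ratios $O(\varepsilon^{-6})$ for the $\ell_1$-norm of the disagreement vector, $O(\varepsilon^{-6}\log n)$ for the $\ell_\infty$-norm, and $O(\varepsilon^{-8}\log^4 n)$ for all $\ell_p$-norms.

We determine the optimal competitive ratio, up to absolute constants, for *every monotone symmetric norm* and every $1/n\le\varepsilon<1$. One deterministic algorithm attains all of these ratios at once without knowing $n$ or $\varepsilon$. It does so even if an adversary sees the sample and inserts any number of vertices of the instance into it. Deleting $r$ sampled vertices adds $\Theta(r/\varepsilon)$ to the ratio, up to a cap of $\Theta(n)$. Without deletions, with high probability the clustering is $O(\varepsilon^{-1}\log n)$-competitive in all these norms *after every arrival*.

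For an untampered sample, a second setting of the algorithm makes the loss *additive*. For example, its $\ell_\infty$-cost is $O(\mathsf{OPT}_\infty+\varepsilon^{-1}\log n)$ with high probability.

## 1 Introduction

An instance of correlation clustering is a complete graph on $n$ vertices whose edges are labeled positive or negative. A clustering disagrees with the positive edges that it cuts and with the negative edges that it leaves uncut. Counting disagreements at each vertex gives the *disagreement vector*, and the goal is to minimize a norm of this vector.

The $\ell_1$-norm measures total error, and the $\ell_\infty$-norm protects the worst-off vertex. The top-$j$ norm, the sum of the $j$ largest coordinates, protects the worst-off group of size $j$. All three are *monotone symmetric*: they are monotone on nonnegative vectors and invariant under permuting coordinates. From now on, "norm" means monotone symmetric norm.

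When vertices arrive online, the competitive ratio is $\Omega(n)$ [MSS10]. The *online-with-a-sample* (AOS) model avoids this bound by revealing each vertex in advance independently with probability $\varepsilon$. Davies, Moseley, and Newman [DMN25] showed that in this model one clustering can be competitive for all $\ell_p$-norms.

Their upper and lower bounds differ by powers of $1/\varepsilon$ and, for finite $p>1$, powers of $\log n$. Their algorithm needs to know $\varepsilon$, their analysis needs an unbiased sample, and their guarantee concerns only the final clustering. This leaves the following question.

> *What is the best ratio for an arbitrary norm, and can one algorithm attain it for all norms without trusting the sample to be unbiased?*

### Our Contributions

We answer both parts. In the *$r$-tampered AOS model*, an adversary sees the random sample, deletes at most $r$ of its vertices, and inserts as many other vertices of the instance as it likes. The case $r=0$ contains the AOS model. It also contains independent sampling with unknown, unequal probabilities that are all at least $\varepsilon$.

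The optimal ratio depends on the norm through one number. For $1\le k\le n$, let $\mathbf 1_k\in\mathbb R^n$ consist of $k$ ones followed by zeros, and let
$$L_k=\Big(\ln\frac{ek}{1},\ln\frac{ek}{2},\dots,\ln\frac{ek}{k},0,\dots,0\Big).$$
For a norm $f$, define
$$\gamma_f(m)=\max_{1\le k\le m}\frac{f(L_k)}{f(\mathbf 1_k)},\qquad \lambda=\ln\frac1{1-\varepsilon},\qquad \rho_f=1+\frac{\gamma_f(\varepsilon n)}{\lambda}+\frac r\varepsilon .$$
Note that $\lambda\ge\varepsilon$, and $\lambda=\Theta(\varepsilon)$ for $\varepsilon\le1/2$.

Let $\mathsf{OPT}_f$ be the optimal offline cost under $f$, and let $x$ be the algorithm's disagreement vector. Throughout, $n\ge3$ and $1/n\le\varepsilon<1$, and all hidden constants are absolute.

**Theorem 1.** *There is a deterministic polynomial-time algorithm, given none of $n,\varepsilon,r,\delta,f$, with the following guarantees in the $r$-tampered AOS model, for every $0<\delta<1$.*

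1. **(All norms at once)** *With probability at least $1-\delta$, every norm $f$ satisfies*
$$f(x)\le O\big(\rho_f+\lambda^{-1}\ln(1/\delta)\big)\cdot\mathsf{OPT}_f.$$
2. **(Optimal expected cost)** *Every norm $f$ satisfies $\mathbb E f(x)\le O(\min\{n,\rho_f\})\cdot\mathsf{OPT}_f$.*
3. **(All times)** *With probability at least $1-\delta$, after every arrival and in every norm, the current clustering is within a factor $O(1+\lambda^{-1}\ln(n/\delta)+r/\varepsilon)$ of the optimum for the graph revealed so far.*

Item 2 cannot be improved for any norm, even by an algorithm designed for that norm.

**Theorem 2.** *Fix $n,\varepsilon,r$ and a norm $f$. If a randomized algorithm has $\mathbb E f(x)\le\alpha\,\mathsf{OPT}_f$ on every instance of the $r$-tampered AOS model, then $\alpha=\Omega(\min\{n,\rho_f\})$. For $r=0$ this holds already in the AOS model.*

*If $\delta\le1/8$ and $f(x)\le\alpha\,\mathsf{OPT}_f$ with probability at least $1-\delta$ on every AOS instance, then $\alpha=\Omega(\min\{n,\lambda^{-1}\ln(1/\delta)\})$.*

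For example, $\gamma_f(m)=\Theta(\min\{p,\ln(em)\})$ for the $\ell_p$-norm, and $\gamma_f(m)=\Theta(\ln(e+m/j))$ for the top-$j$ norm (Appendix A). The table compares the case $r=0$, $\varepsilon\le1/2$ with Theorem 1 of [DMN25].

| Objective | [DMN25] | This paper |
|---|---|---|
| $\ell_1$, in expectation | $O(\varepsilon^{-6})$ | $\Theta(\varepsilon^{-1})$ |
| $\ell_\infty$, with probability $1-1/n$ | $O(\varepsilon^{-6}\log n)$ | $O(\varepsilon^{-1}\log n)$, at all times |
| all $\ell_p$, with probability $1-1/n$ | $O(\varepsilon^{-8}\log^4n)$ | $O(\varepsilon^{-1}\log n)$, all norms, at all times |
| top-$j$, in expectation | not covered | $\Theta(\varepsilon^{-1}\ln(e+\varepsilon n/j))$ |
| any norm $f$, in expectation | not covered | $\Theta(\varepsilon^{-1}\gamma_f(\varepsilon n))$ |

In the hard instances, the optimum has at most one disagreement per vertex. Our last result shows that, for an untampered sample, neither $1/\varepsilon$ nor $\log n$ needs to multiply the optimum.

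**Theorem 3.** *In the AOS model, there is a deterministic polynomial-time algorithm, given only $\varepsilon$, with the following guarantee. Let $y$ be the disagreement vector of any fixed clustering, and let $k$ be its number of nonzero coordinates. Then for every norm $f$,*
$$\mathbb E f(x)\le O\big(f(y)+\varepsilon^{-1}f(L_k)\big),$$
*where $L_0=0$. Moreover, $\|x\|_\infty\le O(\mathsf{OPT}_\infty+\varepsilon^{-1}\ln(n/\delta))$ with probability at least $1-\delta$.*

In particular, $\mathbb E\|x\|_p\le O(\|y\|_p+pk^{1/p}/\varepsilon)$. The $\ell_\infty$-ratio is an absolute constant as soon as $\mathsf{OPT}_\infty\ge\varepsilon^{-1}\ln n$.

### 1.1 Related work

**Prior work offline.** The problem is due to Bansal, Blum, and Chawla [BBC04], and vertex-wise objectives are due to Puleo and Milenkovic [PM16]. Davies, Moseley, and Newman found one clustering that is $O(1)$-approximate for all $\ell_p$-norms [DMN24]. Cao, Li, and Ye [CLY24] obtained this for all monotone symmetric norms.

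We compare neighborhoods using the correlation metric of [DMN23], and a related agreement test appears in [CLM+21]. Separating the vertices that fit their cluster well from the rest goes back to [BBC04].

**Prior work online.** Cohen-Addad, Lattanzi, Maggiori, and Parotsidis [CLMP22] maintain a constant $\ell_1$-approximation by allowing reassignments.

The closest algorithm to ours is that of Davies, Moseley, and Newman [DMN26] for the $\ell_1$-objective with metric weights. It also lets clusters drift and favors larger clusters. It uses moving pivots in a fixed metric, whereas we use a vote of the members in a metric that changes with each arrival. Greedy voting is an older heuristic for correlation clustering [ES09].

**Prior work in the AOS model.** The model originates with Kaplan, Naori, and Raz [KNR20]. Lattanzi et al. [LMV+21] proved the tight ratio $\Theta(1/\varepsilon)$ for the $\ell_1$-norm using Pivot, and showed that Pivot tolerates adversarial perturbations of the sample. The lower bound $\Omega(\varepsilon^{-1}\log n)$ for $\ell_\infty$, when $n^{-1/4}\le\varepsilon\le3/4$, is from [DMN25].

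Hebbar et al. [HKL+26] study corrupted samples for covering, facility location, and Steiner tree. Their adversary makes boundedly many changes and may introduce dummy elements. Ours may insert without limit, but only vertices of the instance.

### 1.2 Technical overview

**Voting with all revealed information.** The algorithm of [DMN25] estimates distances and chooses centers from the sample alone. We measure distances on everything revealed so far. An arriving vertex joins the largest cluster in which two thirds of the members resemble it, subject to a size cap.

**A deterministic guarantee.** Each cluster of a benchmark clustering has a *core*: the vertices that have few disagreements and see enough of the cluster when they are assigned. We show that the number of vertices the algorithm misplaces is proportional to the number of non-core vertices that can interfere with the core. A doubly substochastic matrix turns this count into a bound for every norm.

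As a consequence, the ratio is $O(\kappa)$ whenever each vertex sees a $1/\kappa$ fraction of its positive neighborhood.

**The role of the sample.** For Theorem 1 we need only *lower* bounds on how much of each cluster is sampled, so insertions are harmless. A cluster of size $m$ is undersampled with probability $e^{-\Omega(\lambda m)}$. The vector $L_k$ is the typical sorted profile of $k$ variables with exponential tails.

**Lower bounds.** Following [DMN25], we use many copies of a gadget based on [MSS10], some of which the sample misses. We choose the gadget sizes proportional to the coordinates of $L_k$.

### 1.3 Organization

Section 2 gives definitions and Section 3 gives the algorithm. Section 4 proves the deterministic guarantee, and Section 5 derives Theorem 1. Appendix A contains the omitted proofs. Theorem 3 is proved in Appendix B and Theorem 2 in Appendix C.

## 2 Preliminaries

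Let $G$ be the signed complete graph on $V$. Let $N_v^+$ consist of $v$ and its positive neighbors. If $C(v)$ is the cluster of $v$ in a clustering $\mathcal C$, then the disagreement vector of $\mathcal C$ is $y(v)=|N_v^+\triangle C(v)|$. Vectors on a subset of $V$ are padded with zeros. We write $u^\downarrow$ for the nonincreasing rearrangement of a vector $u$.

### 2.1 The tampered AOS model

The adversary first fixes $G$. Each vertex then enters a set $R$ independently with probability $\varepsilon$. Knowing $R$, the adversary picks $S\subseteq V$ with $|R\setminus S|\le r$, and an order on $V\setminus S$. The AOS model is the case $S=R$.

The algorithm receives $G[S]$. Each remaining vertex arrives with its edges to $S$ and to earlier vertices, and is irrevocably placed in an existing or new cluster.

Our algorithm first processes $S$ in any order. Write $v_1,\dots,v_n$ for the whole processing order, $t(v)$ for the index of $v$, and $V_t=S\cup\{v_1,\dots,v_t\}$. Thus $G[V_t]$ is known when $v_t$ is assigned.

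### 2.2 The running correlation metric

Fix $\beta\ge1$. Give weight $\beta$ to each vertex of $S$ and weight $1$ to every other vertex. Let $\omega(X)$ be the total weight of $X$, and let $\omega_t(X)=\omega(X\cap V_t)$. For sets $X,Y$ that meet $V_t$, put
$$d_t(X,Y)=\frac{\omega_t(X\triangle Y)}{\omega_t(X\cup Y)}.$$
This is the Jaccard distance of a finite measure, so it satisfies the triangle inequality [MS58].

**Definition 1.** For $s<t$, the vertices $v_s$ and $v_t$ are *similar* if $d_t(N^+_{v_s},N^+_{v_t})\le1/4$.

Similarity is symmetric. It is decided once, when the later vertex is processed, and can be computed at that time.

### 2.3 Norms and tails

The next three lemmas are proved in Appendix A.

**Lemma 1 (Charging).** *Let $B_1,B_2,\dots$ partition $V$, let $U_i\subseteq V$, and let $K\ge1$. Suppose that nonnegative vectors $a,b$ satisfy*
$$a(v)\le|B_i|\ \ (v\in B_i),\qquad \sum_{v\in B_i}a(v)\le K|B_i||U_i|,\qquad b(u)\ge\sum_{i:\,u\in U_i}|B_i|$$
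*for all $i$ and $u$. Then $f(a)\le Kf(b)$ for every norm $f$.*

**Lemma 2.** *For a nonnegative vector $\xi$, let $\Psi(\xi)=\sum_{v:\,\xi(v)>0}e^{\xi(v)}$. For every norm $f$ and $1\le k\le n$,*
$$f(\xi)\le2\lceil\Psi(\xi)/k\rceil\, f(L_k).$$

Call a set $X$ *thin* if $|X\cap R|\le\varepsilon|X|/4$.

**Lemma 3.** *A fixed set $X$ is thin with probability at most $e^{-\lambda|X|/9}$.*

We also use the elementary bounds $1/\varepsilon\le1+1/\lambda$, $\gamma_f\ge1$, and $\sum_{i\le k}\ln(ek/i)\le2k$.

## 3 Algorithm Description

**Algorithm 1** (parameter $\beta\ge1$). For $t=1,2,\dots$:

1. Call an existing cluster $A$ *admissible* if
   - $v_t$ is similar to at least $\frac23|A|$ members of $A$, and
   - $|A|\le2\,\omega_t(N^+_{v_t})$.
2. If some cluster is admissible, add $v_t$ to a largest admissible cluster, breaking ties by age. Otherwise open the cluster $\{v_t\}$.

Theorem 1 uses $\beta=1$, and Theorem 3 uses $\beta=1/\varepsilon$.

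**Terminology.** We call the algorithm's final clusters *output clusters*, and write $A(v)$ for the one containing $v$. Members of an output cluster are ordered by when they joined. A *prefix* is an initial segment of this order, possibly empty.

## 4 Cost of Algorithm 1 Against a Fixed Clustering

This section uses no randomness. Fix any $S$, any order, and any $\beta\ge1$. Fix a benchmark clustering $\mathcal C$ with disagreement vector $y$, and put
$$\hat y(v)=\omega(N_v^+\triangle C(v))\ge y(v).$$
Choose any threshold $h_C>0$ for each $C\in\mathcal C$. The thresholds are used only in the analysis.

**Definition 2.** The *core* and the *witnesses* of $C\in\mathcal C$ are
$$Q_C=\{v\in C:\ \hat y(v)\le h_C/8\ \text{ and }\ \omega_{t(v)}(C)\ge h_C\},$$
$$W_C=(C\setminus Q_C)\cup\{u\notin C:\ \omega(N_u^+\cap C)\ge h_C/2\}.$$
The *load* of a vertex is $z(u)=\sum_{C:\,u\in W_C}\omega(C)$.

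**Proposition 1.** *Every norm $f$ satisfies $f(x)\le61f(\hat y)+74f(z)$.*

### 4.1 Cores and witnesses

**Lemma 4.** *Let $q\in Q_C$.*

1. *For $t\ge t(q)$, we have $\frac78\omega_t(C)\le\omega_t(N_q^+)\le\frac98\omega_t(C)$.*
2. *Every other vertex of $Q_C$ is similar to $q$.*
3. *Every vertex similar to $q$ lies in $Q_C\cup W_C$.*

*Proof.* For $t\ge t(q)$,
$$\omega_t(N_q^+\triangle C)\le h_C/8\le\omega_t(C)/8.$$
This gives item 1, and also $d_t(N_q^+,C)\le1/8$. Item 2 follows from the triangle inequality, applied at the time of the later vertex.

For item 3, it suffices to consider $u\notin C$ similar to $q$. At $t=\max\{t(u),t(q)\}$ we have $d_t(N_u^+,C)\le3/8$. Hence $\omega(N_u^+\cap C)\ge\frac58\omega_t(C)\ge h_C/2$. ∎

The next lemma limits how far a cluster can drift without collecting witnesses.

**Lemma 5.** *Write $Q=Q_C$ and $W=W_C$. Let $P$ be a nonempty prefix of an output cluster. If $|P\cap Q|>|P|/3$, or if the last vertex of $P$ lies in $Q$, then $|P\setminus Q|\le2|P\cap W|$.*

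*Proof.* Let $P'$ be the longest proper prefix of $P$ with $|P'\cap Q|\le|P'|/3$. The empty prefix qualifies, so $P'$ exists.

The vertex following $P'$ lies in $Q$. If it is the last vertex of $P$, this follows from either hypothesis. Otherwise it follows from the maximality of $P'$.

That vertex is similar to at least $\frac23|P'|$ members of $P'$, and they all lie in $Q\cup W$ by Lemma 4. Therefore
$$|P'\setminus(Q\cup W)|\le|P'|/3\le|P'\cap W|.$$

Each later vertex of $P$ joins a prefix that has more than a third of its members in $Q$. It is similar to at least two thirds of that prefix, and hence to some vertex of $Q$. So it lies in $Q\cup W$.

Thus $|P\setminus(Q\cup W)|\le|P\cap W|$, and the lemma follows. ∎

### 4.2 Cost of splitting a benchmark cluster

**Lemma 6.** *For each $C\in\mathcal C$, some output cluster $A^*$ satisfies $|C\setminus A^*|\le7|W_C|$.*

*Proof.* Write $Q=Q_C$ and $W=W_C$. Since $C\setminus Q\subseteq W$, it suffices to find $A^*$ with $|Q\setminus A^*|\le6|W|$.

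For an output cluster $A$, let $b_A=|A\cap W|$. Call $A$ *settled* from the moment it contains $\max\{1,4b_A\}$ vertices of $Q$.

**Claim 1.** *Once $A$ is settled, its current prefix $P$ satisfies $|P\setminus Q|\le2b_A$ and is admissible for any vertex of $Q$ being processed.*

*Proof of Claim 1.* When $A$ becomes settled, its last vertex lies in $Q$, so Lemma 5 gives the inequality.

Whenever the inequality holds for a settled cluster, we have $|P\cap Q|\ge\frac23|P|$. This implies $|P\cap Q|>(|P|+1)/3$, including when $|P|=1$, where $|P\cap Q|=1$. So Lemma 5 applies to the next prefix too, and the inequality persists by induction.

Now let $q=v_t\in Q$. By Lemma 4, $q$ is similar to all of $P\cap Q$, which is at least two thirds of $P$. The size cap holds because
$$|P|\le\tfrac32|P\cap Q|\le\tfrac32\omega_t(C)\le\tfrac{12}7\omega_t(N_q^+).\qquad\square$$

Let $\Phi$ be the total current size of the settled clusters minus the size of the largest one, with $\Phi=0$ if there are none. Only three kinds of steps can affect $\Phi$.

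- A vertex of $Q$ joins an already settled cluster. By Claim 1 it joins a largest settled cluster, so $\Phi$ is unchanged.
- A vertex outside $Q$ joins a settled cluster. Then $\Phi$ grows by at most $1$.
- A cluster becomes settled. Then $\Phi$ grows by at most its current size, and stays $0$ if it is the first to settle.

A settled cluster with $b_A\ge1$ therefore contributes at most $4b_A+|A\setminus Q|\le6b_A$ to $\Phi$ in total.

A settled cluster with $b_A=0$ is contained in $Q$, so it settled when a vertex of $Q$ opened it. No cluster was admissible then, so by Claim 1 it was the first to settle. It contributes nothing.

Finally, a cluster that never settles has at most $4b_A$ vertices of $Q$. Let $A^*$ be a largest settled cluster at the end, or any output cluster if none is settled. Then
$$|Q\setminus A^*|\le\Phi+\sum_{A\text{ never settled}}4b_A\le6\sum_Ab_A=6|W|.\qquad∎$$

### 4.3 Cost of merging benchmark clusters

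**Lemma 7.** *For an output cluster $A$, let $U_A=\{u\in A: z(u)+\hat y(u)\ge|A|/5\}$. Some $C\in\mathcal C$ satisfies $|A\setminus C|\le6|U_A|$.*

*Proof.* Let $a=|A|$. Suppose first that $|A\cap Q_C|>a/3$ for some $C$. Then $\omega(C)>a/3$, so $A\cap W_C\subseteq U_A$. Lemma 5 gives $|A\setminus C|\le2|U_A|$.

Now suppose that every core has at most $a/3$ vertices in $A$. It suffices to show that $|U_A|\ge a/6$.

Call the $i$th member of $A$ *late* if $i>3a/4$. There are at least $a/4$ late members. If the $i$th member is $v_t$, then the size cap and the bound $\omega_t(N^+_{v_t})\ge1$ give $i\le3\omega_t(N^+_{v_t})$. So a late member $v_t$ has $\omega_t(N^+_{v_t})>a/4$.

*Case 1: no late member is in a core.* Each late member $v$ lies in $W_{C(v)}$, so
$$z(v)+\hat y(v)\ge\omega(C(v))+\hat y(v)\ge\omega(N_v^+)>a/4.$$
Hence all late members lie in $U_A$.

*Case 2: the $i$th member is late and lies in $Q_C$.* By Lemma 4, at least $\frac23(i-1)+1>a/2$ members of $A$ lie in $Q_C\cup W_C$. Hence $|A\cap W_C|>a/6$. Lemma 4 also gives $\omega(C)>\frac89\cdot\frac a4>\frac a5$, so $A\cap W_C\subseteq U_A$. ∎

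### 4.4 Proof of Proposition 1

Put $x^{\rm s}(v)=|C(v)\setminus A(v)|$ and $x^{\rm m}(v)=|A(v)\setminus C(v)|$. Then $x\le y+x^{\rm s}+x^{\rm m}$.

The sum of $x^{\rm s}$ over $C$ counts the ordered pairs in $C$ that the algorithm separates. Each such pair has a vertex outside the cluster $A^*$ of Lemma 6, so the sum is at most $14|C||W_C|$. Lemma 1, with blocks $C$ and sets $W_C$, gives $f(x^{\rm s})\le14f(z)$.

In the same way, Lemma 7 bounds the sum of $x^{\rm m}$ over $A$ by $12|A||U_A|$. The sets $U_A$ are disjoint. Lemma 1, with blocks $A$, sets $U_A$ and $b=5(z+\hat y)$, gives $f(x^{\rm m})\le60(f(z)+f(\hat y))$.

Adding these bounds to $f(y)\le f(\hat y)$ completes the proof. ∎

## 5 Cost of Algorithm 1 with a Tampered Sample

In this section $\beta=1$, so $\omega$ is cardinality and $\hat y=y$.

### 5.1 Vertices that see too little

Call $C\in\mathcal C$ *imperfect* if $y$ is not identically zero on $C$. For $\kappa\ge1$, call $v\in C$ *$\kappa$-early* if
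$$C\text{ is imperfect},\qquad y(v)\le\frac{|C|}{8\kappa},\qquad\text{and}\qquad|C\cap V_{t(v)}|<\frac{|C|}\kappa .$$

**Lemma 8.** *Let $\xi(v)=|C(v)|$ if $v$ is $\kappa$-early, and $\xi(v)=0$ otherwise. Then $f(x)\le801\kappa f(y)+74f(\xi)$ for every norm $f$.*

*Proof.* Set $h_C=|C|/\kappa$ for imperfect clusters. For the other clusters set $h_C=1$, which gives $W_C=\emptyset$.

If $v$ is a witness of its own cluster $C$, then either $|C|<8\kappa y(v)$ or $v$ is $\kappa$-early. If $v$ is a witness of another cluster $C$, then $|C|\le2\kappa|N_v^+\cap C|$. These last terms sum to at most $2\kappa y(v)$.

Thus $z\le10\kappa y+\xi$, and Proposition 1 applies. ∎

**Corollary 1.** *Suppose that $|N_v^+\cap V_{t(v)}|\ge|N_v^+|/\kappa$ for every $v$. Then for every $t\ge|S|$ and every norm, the clustering after step $t$ is within a factor $1602\kappa$ of the optimum for $G[V_t]$.*

*Proof.* First let $t=n$, and take any benchmark. If $v\in C$ has $y(v)\le|C|/(16\kappa)$, then
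$$|C\cap V_{t(v)}|\ge\frac{|C|-y(v)}\kappa-y(v)\ge\frac{|C|}\kappa-2y(v)>\frac{|C|}{2\kappa}.$$
So no vertex is $2\kappa$-early, and Lemma 8 gives the bound.

For smaller $t$, the first $t$ steps form a complete run on $G[V_t]$, and this run inherits the hypothesis. ∎

The hypothesis always holds with $\kappa=n$, so the ratio is always $O(n)$.

With $S=V$ it holds with $\kappa=1$. Hence there is a clustering $\mathcal C^*$, depending only on $G$, that is $O(1)$-approximate for every norm. This existence statement was first proved in [CLY24].

### 5.2 Proof of Theorem 1

**Item 1.** Take $\mathcal C^*$ as the benchmark, and set
$$\kappa=\frac{4(r+1)}\varepsilon+\frac{27}\lambda\ln\frac e\delta .$$
Let $\mathcal B$ be the family of imperfect clusters of size greater than $\kappa$, and let $k=|\mathcal B|$. This family does not depend on $R$. We have $k\le n/\kappa\le\varepsilon n$, and $y$ has at least $k$ nonzero coordinates.

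Suppose $C$ contains a $\kappa$-early vertex. That vertex sees itself, so $|C|>\kappa$ and $C\in\mathcal B$. Moreover $C$ is thin, because
$$|C\cap R|\le|C\cap S|+r<\frac{|C|}\kappa+r\le\frac{(r+1)|C|}\kappa\le\frac{\varepsilon|C|}4 .$$
The $j$th processed vertex of $C$ sees at least $j$ vertices of $C$. So the number of $\kappa$-early vertices in $C$ is at most $|C|/\kappa\le\lambda|C|/27\le e^{\lambda|C|/27}$.

If $k=0$, then $\xi=0$. Otherwise, whatever the adversary does,
$$\Psi(\lambda\xi/27)\le Z:=\sum_{C\in\mathcal B}\mathbf 1[C\text{ is thin}]\;e^{2\lambda|C|/27}.$$
The variable $Z$ depends only on $R$. By Lemma 3, $\mathbb EZ\le ke^{-\lambda\kappa/27}\le k\delta$. So $Z\le k$ with probability at least $1-\delta$.

On this event, Lemma 2 gives, for every norm $f$,
$$f(\xi)\le\frac{54}\lambda f(L_k)\le\frac{54\,\gamma_f(\varepsilon n)}\lambda f(\mathbf 1_k)\le\frac{54\,\gamma_f(\varepsilon n)}\lambda f(y).$$
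Lemma 8 now yields $f(x)\le O(\kappa+\gamma_f(\varepsilon n)/\lambda)\,f(y)$. Item 1 follows, since $f(y)=O(\mathsf{OPT}_f)$ and $\kappa=O(\rho_f+\lambda^{-1}\ln(1/\delta))$.

**Item 2.** Apply item 1 with $\delta=e^{-s}$ and integrate the tail over $s>0$. This gives
$$\mathbb Ef(x)\le O(\rho_f+1/\lambda)\,\mathsf{OPT}_f=O(\rho_f)\,\mathsf{OPT}_f.$$
The bound $O(n)$ was noted after Corollary 1.

**Item 3.** Set $\kappa=4(r+1)/\varepsilon+9\lambda^{-1}\ln(n/\delta)$. By Lemma 3 and a union bound, with probability at least $1-\delta$ no neighborhood $N_v^+$ of size greater than $\kappa$ is thin. Each such neighborhood then satisfies
$$|N_v^+\cap S|\ge\frac{\varepsilon|N_v^+|}4-r\ge\frac{(r+1)|N_v^+|}\kappa-r\ge\frac{|N_v^+|}\kappa .$$
A vertex with $|N_v^+|\le\kappa$ meets the hypothesis of Corollary 1 because it sees itself. The corollary completes the proof. ∎

## 6 Conclusion

With a sample, the difficulty of a norm is captured by the single number $\gamma_f(\varepsilon n)$, and one voting rule is optimal for all norms. The rule uses the sample only to ensure that vertices see enough of their own clusters, which is why it tolerates tampering.

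We have not optimized constants. We leave open the optimal ratio for each individual norm when the guarantee must hold at all times.

## A Omitted Proofs

**Proof of Lemma 1.** For $v\in B_i$ and $u\in U_i$, set $M_{vu}=a(v)/(|U_i|\,b(u))$. Set all other entries to zero. Since $a$ vanishes on $B_i$ when $U_i$ is empty, we have $Mb=a$.

Row $v\in B_i$ sums to at most $a(v)/|B_i|\le1$. Column $u$ sums to at most $\sum_{i:u\in U_i}K|B_i|/b(u)\le K$. So $M/K$ is doubly substochastic.

By the theorems of von Neumann and Birkhoff [MOA11, Chapter 2], such a matrix is entrywise at most a convex combination of permutation matrices. Monotonicity, convexity and symmetry of $f$ give $f(a)\le Kf(b)$. ∎

**Proof of Lemma 2.** Assume $\xi\ne0$, and let $M=\lceil\Psi(\xi)/k\rceil$. If $\xi_i^\downarrow>0$, then $ie^{\xi_i^\downarrow}\le Mk$. We can therefore write $i=(j-1)M+a$ with $1\le j\le k$ and $1\le a\le M$. Since $i\ge ja$,
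$$\xi^\downarrow_i\le\ln\frac kj+\ln\frac Ma\le L_k(j)\cdot\ln\frac{eM}a .$$
Split $\xi^\downarrow$ into $M$ vectors according to $a$. The triangle inequality gives
$$f(\xi)\le f(L_k)\sum_{a\le M}\ln(eM/a)\le2Mf(L_k).\qquad∎$$

**Proof of Lemma 3.** Let $m=|X|$. If $\lambda\le2$, then $\varepsilon=1-e^{-\lambda}\ge0.43\lambda$. The Chernoff bound gives probability at most $e^{-9\varepsilon m/32}\le e^{-\lambda m/9}$.

If $\lambda>2$, note that a thin set has a subset of size at least $3m/4$ that avoids $R$. A union bound gives probability at most $2^me^{-3\lambda m/4}\le e^{-0.4\lambda m}$. ∎

**The value of $\gamma_f$ for $\ell_p$-norms.** Every norm has $\gamma_f(m)\le\ln(em)$, since $L_k\le\ln(ek)\mathbf 1_k$. For finite $p$,
$$k^{-1/p}\|L_k\|_p\le1+\Big(\int_0^1\ln^p(1/s)\,ds\Big)^{1/p}=O(p).$$
For the lower bound, take $k=\lfloor\min\{e^p,m\}\rfloor$. The first coordinate alone gives $k^{-1/p}\|L_k\|_p\ge\ln(ek)/e=\Omega(\min\{p,\ln(em)\})$.

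**The value of $\gamma_f$ for top-$j$ norms.** Let $j'=\min\{j,k\}$. The ratio $f(L_k)/f(\mathbf 1_k)$ is the average of the first $j'$ coordinates of $L_k$. It lies between $1+\ln(k/j')$ and $2+\ln(k/j')$. Maximizing over $k\le m$ gives $\Theta(\ln(e+m/j))$.

## B Additive Analysis of Algorithm 1

**Proof of Theorem 3.** Here $S=R$ and $\beta=1/\varepsilon$, so every vertex has expected weight at most $2$. Let $D=\{v:y(v)>0\}$, so that $|D|=k$. We apply Proposition 1 with
$$h_C=\begin{cases}\omega(C\cap R)&\text{if $C$ is not thin,}\\ 2\,\omega(C\cap D)+1&\text{if $C$ is thin.}\end{cases}$$

**Clusters that are not thin.** Here $h_C>|C|/4$, so $\omega(C)\le h_C+|C|\le5h_C$. Also $\omega_t(C)\ge h_C$ at all times.

A witness $v\in C$ therefore has $\omega(C)\le40\hat y(v)$, and a witness $v\notin C$ has $\omega(C)\le10\,\omega(N_v^+\cap C)$. In total, these clusters contribute at most $50\hat y(v)$ to $z(v)$.

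**Thin clusters.** Here $\omega(C)\le\frac54|C|$. If $u\notin C$, then $N_u^+\cap C\subseteq D$, so $u$ is not a witness. Thus $W_C\subseteq C$.

If $C\cap D=\emptyset$, then $W_C=\emptyset$. Otherwise, at most $|C\cap D|$ vertices fail the first core condition, and at most $h_C\le3\omega(C\cap D)$ fail the second. In both cases $|W_C|\le4\omega(C\cap D)$.

Put $\xi(v)=\varepsilon|C|/9$ if $v$ is a witness of a thin cluster $C$, and $\xi(v)=0$ otherwise. Then
$$z\le50\hat y+12\,\xi/\varepsilon.$$

As functions of $R$, the weight $\omega(C\cap D)$ is increasing and the indicator that $C$ is thin is decreasing. By Harris's inequality [Har60], the expectation of their product is at most the product of their expectations. With Lemma 3 and $\lambda\ge\varepsilon$, this gives
$$\mathbb E\Psi(\xi)\le\sum_C8|C\cap D|\,e^{-\lambda|C|/9}e^{\varepsilon|C|/9}\le8k.$$

**Bounding $\hat y$.** Let $X_v=|(N_v^+\triangle C(v))\cap R|$ and $\zeta(v)=\max\{0,X_v-2\varepsilon y(v)\}$. Then $\hat y\le3y+\zeta/\varepsilon$, and $\zeta$ vanishes outside $D$.

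Since $X_v$ is binomial with mean $\varepsilon y(v)$, we have $\mathbb Ee^{X_v}\le e^{(e-1)\varepsilon y(v)}\le e^{2\varepsilon y(v)}$. Hence $\mathbb E\Psi(\zeta)\le k$.

**Combining the bounds.** By Proposition 1, every norm satisfies
$$f(x)\le O\Big(f(y)+\frac{f(\xi)+f(\zeta)}\varepsilon\Big).$$
If $k=0$, the right side is zero. Otherwise Lemma 2 gives $\mathbb E[f(\xi)+f(\zeta)]=O(f(L_k))$, which proves the first statement.

For the second statement, take an $\ell_\infty$-optimal benchmark. By Markov's inequality, $\Psi(\xi)+\Psi(\zeta)\le9n/\delta$ with probability at least $1-\delta$. On this event, every coordinate of $\xi$ and $\zeta$ is at most $\ln(9n/\delta)$. ∎

## C Lower Bounds

We prove Theorem 2. Since $n\ge3$, some instance has positive optimum, so $\alpha\ge1$ in both statements.

### C.1 The gadget

A *gadget of order $m\ge1$* consists of a positive edge $ab$ and a positive clique $B$ on $m$ further vertices. All edges from $a$ to $B$ are positive. A fair coin makes the edges from $b$ to $B$ either all positive or all negative. Among the unsampled vertices, $a$ and $b$ arrive before $B$.

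A gadget is *hidden* if it is disjoint from $S$. It has at most $3m$ vertices, so in the AOS model it is hidden with probability at least $e^{-3\lambda m}$.

In a hidden gadget, the algorithm decides whether $a$ and $b$ share a cluster independently of that gadget's coin. With probability $1/2$, it either separates them although both are positive to $B$, or joins them although only $a$ is. In either case each vertex of $B$ has a disagreement with $a$ or $b$, so
$$x(a)+x(b)\ge m.\tag{1}$$

Take disjoint gadgets of orders $m_1,\dots,m_k$ with independent coins. An order of $0$ means an empty gadget, which counts as hidden. Pad the instance to $n$ vertices and make all other edges negative. Each gadget can be clustered with at most one disagreement, on $ab$, so $\mathsf{OPT}_f\le2f(\mathbf 1_k)$.

Let $H_i$ indicate that gadget $i$ is hidden, and put $X_i=m_iH_i$. In all our constructions, $S$ is independent of the coins.

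**Lemma 9.** *If $\mathbb Ef(x)\le\alpha\,\mathsf{OPT}_f$ on every instance, then $\mathbb Ef(X)\le8\alpha f(\mathbf 1_k)$.*

*Proof.* Let $w_i=x(a_i)+x(b_i)$, with $w_i=0$ for empty gadgets. Then $f(w)\le2f(x)$, and (1) gives $\mathbb E[w\mid S]\ge X/2$. By Jensen's inequality, with expectations taken also over the coins,
$$\mathbb Ef(X)\le2\,\mathbb Ef(w)\le4\,\mathbb Ef(x)\le8\alpha f(\mathbf 1_k).\qquad∎$$

### C.2 Lower bound for an arbitrary norm

We work in the AOS model. Let $k\le\varepsilon n$ attain $\gamma_f(\varepsilon n)$, and set $m_i=\lfloor L_k(i)/(6\lambda)\rfloor$. The gadgets fit in the instance, because
$$3\sum_im_i\le k/\lambda\le n.$$
The $H_i$ are independent, and $\Pr[H_i=1]\ge e^{-L_k(i)/2}=\sqrt{i/(ek)}$. Put $Y_i=L_k(i)H_i$.

**Lemma 10.** $\mathbb Ef(Y)\ge f(L_k)/350$.

*Proof.* Fix $j\le k$, and let $i=\lceil k(j/k)^{2/3}\rceil\le k$. Since $i\le2k(j/k)^{2/3}$,
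$$L_k(i)\ge\ln(e/2)+\tfrac23\ln(k/j)\ge0.3\,L_k(j).$$
The number of hidden gadgets among the first $i$ has mean
$$\mu\ge\frac{\frac23\,i^{3/2}}{\sqrt{ek}}\ge0.4j.$$
By the Chernoff bound, this number exceeds $\mu/2\ge j/5$ with probability at least $1-e^{-\mu/8}\ge1-e^{-1/20}\ge1/21$. Therefore $\mathbb EY^\downarrow_{\lceil j/5\rceil}\ge L_k(j)/70$.

Splitting the indices $j$ by their residue modulo $5$ gives $f(L_k)\le350f(\mathbb EY^\downarrow)$. By Jensen's inequality and symmetry, $f(\mathbb EY^\downarrow)\le\mathbb Ef(Y)$. ∎

Since $Y\le6\lambda(X+\mathbf 1_k)$, Lemmas 9 and 10 give
$$\gamma_f(\varepsilon n)\le2100\,\lambda\,(8\alpha+1).$$
Together with $\alpha\ge1$, this proves $\alpha=\Omega(1+\gamma_f(\varepsilon n)/\lambda)$.

### C.3 Deletions and failure probability

**Deletions.** We use the observation of [HKL+26] that $r$ changes to the sample can hide $\Theta(r/\varepsilon)$ elements. Take one gadget with $m+2=\min\{n,\lfloor r/(2\varepsilon)\rfloor\}$. If this gives $m<1$, then $r/\varepsilon<6$ and the bound $\alpha\ge1$ suffices.

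Otherwise, by Markov's inequality, with probability at least $1/2$ at most $r$ gadget vertices lie in $R$. In that case the adversary deletes them. Lemma 9 with $k=1$ gives $\alpha\ge m/16=\Omega(\min\{n,r/\varepsilon\})$. With Section C.2, this proves the first statement of Theorem 2.

**Failure probability.** Take one gadget of order
$$m=\min\Big\{n-2,\ \Big\lfloor\frac{\ln(1/(4\delta))}{3\lambda}\Big\rfloor\Big\}.$$
For $\delta\le1/8$ we have $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. So if $m=0$, the bound $\alpha\ge1$ suffices.

Otherwise the gadget is hidden with probability at least $4\delta$, and (1) holds with probability at least $2\delta$. Hence, for some value of the coin, $f(x)\ge\frac m2f(\mathbf 1_1)$ with probability greater than $\delta$. Since $\mathsf{OPT}_f\le2f(\mathbf 1_1)$, we get
$$\alpha\ge m/4=\Omega(\min\{n,\lambda^{-1}\ln(1/\delta)\}).\qquad∎$$
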